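# Worst-Case and Average Asymmetry: A One-Line Proof

Claude

*Autonomous unpublished manuscript*

Soleymani, Tahmasebi, Jegelka and Jaillet showed that the largest distance between a probability measure and its images under a compact group is at most four times the average distance. We prove their theorem in one line, under the same hypotheses and with the optimal factor two. The averaging idea is known from work of Herman and Pakianathan on compact homogeneous metric spaces. We shorten their argument by running it on the group, where it needs no farthest point, no compactness of the orbit and no measure on the orbit. An example in total variation shows that farthest points can fail to exist under the hypotheses of the theorem. Variants of the example show that none of the three facts used in the proof can be dropped.

## 1. Introduction

Before a symmetry is built into a statistical model, one would like to check that the data have it. Given a distribution $\mu$, a compact group $G$ and a metric $D$ on distributions, Soleymani et al. [1] formulate this as a test between

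$$
\mathrm H_0:\ g\mu=\mu\ \text{ for all } g\in G
\qquad\text{and}\qquad
\mathrm H_1:\ \sup_{g\in G}D(\mu,g\mu)\ge\epsilon .
$$

The supremum can be hard to compute. Their main theorem [1, Theorem 3] says that it lies between $\mathbb E_g[D(\mu,g\mu)]$ and $4\,\mathbb E_g[D(\mu,g\mu)]$, where $g$ is uniform on $G$. One may therefore sample the group instead of searching it. This note gives a simpler proof of that theorem, in the following sharp form.

**Theorem 1** (Informal version of Theorem 2). *If $G$ preserves $D$, then*

$$
\mathbb E_g[D(\mu,g\mu)]\le\sup_{g\in G}D(\mu,g\mu)\le2\,\mathbb E_g[D(\mu,g\mu)].
$$

The first inequality is immediate. The whole proof of the second is that, for every $h\in G$,

$$
\boxed{\,D(\mu,h\mu)\ \le\ \mathbb E_g\big[D(\mu,hg\mu)+D(h\mu,hg\mu)\big]\ =\ 2\,\mathbb E_g[D(\mu,g\mu)].\,}
\tag{1}
$$

The inequality is the triangle inequality. The equality holds because $h$ can be erased from both terms: from the first because $hg$ is uniform, and from the second because $h$ preserves $D$.

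Sections 2 and 3 cover earlier work and notation, and Section 4 states the theorem formally. Section 5 gives the examples, and Section 6 compares (1) with the earlier proofs. Detailed proofs are in the appendices.

## 2. Related Work

Soleymani et al. [1] obtain the factor four by choosing a maximizer of $g\mapsto D(\mu,g\mu)$ and showing that at least half of the group reaches at least half of the maximum. The later work [2] also announces universal constant factors. We have seen only its abstract and make no comparison with its proof.

The closest work is in metric geometry. Answering a question of Kaplan about vertex-transitive graphs, Herman and Pakianathan [3, Theorems 1.2 and 2.2] proved that the mean distance in a compact homogeneous metric space, under an isometry-invariant Borel probability measure, is at least half the diameter. They integrate the triangle inequality between a point and an antipode, that is, a point at distance equal to the diameter. They also show that the constant is sharp. Theirs is the simplest earlier argument we know, and both the averaging idea in (1) and the constant two appear there. As they report, Newman and Rabinovich [4] had earlier bounded the mean squared distance in a vertex-transitive graph below by one eighth of the squared diameter. Wan [5, Section 2] records the integrated triangle inequality for any two points of a compact Riemannian manifold and applies it to a farthest pair in a symmetric space.

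In machine learning, Berndt and Stühmer [6, Lemma 3.2] bound the worst equivariance defect of a map by twice its distance to its group average. That result concerns norms and unitary actions. None of these results is used in our proofs.

## 3. Background

Let a compact group $G$ act continuously on a complete metric space $\mathcal X$. Write $\mathcal P(\mathcal X)$ for the Borel probability measures on $\mathcal X$ and $g\mu$ for the push-forward of $\mu$ by $g$, so that $(hg)\mu=h(g\mu)$. A metric or pseudometric $D$ on $\mathcal P(\mathcal X)$ is *shift-invariant* if $D(h\mu,h\nu)=D(\mu,\nu)$ for all $h,\mu,\nu$.

The symbol $\mathbb E_g$ denotes integration against the left Haar probability measure. Left invariance means that $\mathbb E_g[f(hg)]=\mathbb E_g[f(g)]$ for every $h\in G$ and every measurable $f:G\to[0,\infty]$.

Put $\Delta(g):=D(\mu,g\mu)$. As in [1], writing $\mathbb E_g[\Delta(g)]$ presupposes that $\Delta$ is measurable. Remark B.1 covers the case where it is not.

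## 4. Main Result

**Theorem 2** (Sharp probabilistic approximation). *Let $G$ and $\mathcal X$ be as in Section 3, let $D$ be a shift-invariant metric or pseudometric on $\mathcal P(\mathcal X)$, and let $\mu\in\mathcal P(\mathcal X)$. Then*

$$
\mathbb E_g[D(\mu,g\mu)]\le\sup_{g\in G}D(\mu,g\mu)\le2\,\mathbb E_g[D(\mu,g\mu)].
$$

Appendix B writes out the proof (1) step by step. Since $2\le4$, the theorem contains [1, Theorem 3] in full. For testing, it says that every distribution in $\mathrm H_1$ has average asymmetry at least $\epsilon/2$, where [1] gives $\epsilon/4$.

## 5. Examples on the Circle

Let $G=\mathcal X=\mathbb R/\mathbb Z$, acting on itself by rotation. Let $\mathrm{TV}(\nu,\nu')=\frac12|\nu-\nu'|(\mathcal X)$ be the total variation distance, one of the shift-invariant metrics listed in [1, Remark 4.1]. Let $\lambda$ be the uniform distribution on the arc $[0,\frac12)$, and set

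$$
\beta:=\tfrac12(\delta_0+\delta_{1/2}),\qquad \mu_t:=(1-t)\lambda+t\beta\quad(0\le t\le1).
$$

**Proposition 1** (Sharpness and absence of maximizers). *We have $\sup_g\mathrm{TV}(\mu_t,g\mu_t)=1$ and $\mathbb E_g[\mathrm{TV}(\mu_t,g\mu_t)]=(1+t)/2$. For $0<t<1$, the supremum is not attained and the orbit $G\mu_t$ is not compact under $\mathrm{TV}$.*

The calculation is in Appendix A.1. The cases $t=0$ and $t=1$ show that both constants in Theorem 2 are optimal. The other cases show that compactness of $G$ does not supply a worst group element.

The same setting shows that each fact used in (1) is needed.

**Proposition 2** (No ingredient can be dropped). *The ratio $\sup_g\Delta(g)/\mathbb E_g[\Delta(g)]$ can be arbitrarily large if any one of the following is dropped and the other two are kept: (a) the triangle inequality for $D$; (b) shift-invariance of $D$; (c) left invariance of the law of $g$.*

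The three counterexamples are in Appendix A.2.

## 6. The Three Proofs: A Discussion and Comparison

The proof in [1] selects a maximizer $g^\star$ and shows that $\Delta$ is subadditive and invariant under inversion. It then covers $G$ by the level set $\{\Delta\ge\Delta(g^\star)/2\}$ and a translate of it, bounds the measure of this set, and converts that into a bound on the mean. The threshold and the measure bound each cost a factor two.

To use the proof in [3], one regards the orbit $G\mu$ as a homogeneous metric space and equips it with an invariant Borel measure. Compactness of the orbit then gives an antipode. An isometry equates the mean distances from a point and from its antipode, and the triangle inequality finishes the argument.

| | Proof in [1] | Proof in [3], on the orbit | Equation (1) |
|---|---|---|---|
| Extremal object chosen | maximizer | antipode | none |
| Auxiliary construction | level set and covering | orbit as a metric measure space | none |
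| Needed beyond the stated hypotheses | supremum attained | compact orbit | nothing |
| Applies as written to $\mu_t$, $0<t<1$ | no | no | yes |
| Factor | 4 | 2 | 2 |

Both earlier arguments can be adapted to $\mu_t$ by using near-maximizers. Equation (1) needs no such adjustment, because it bounds $D(\mu,h\mu)$ for every $h$.

The two comparisons differ in kind. Relative to [1], the covering argument is replaced altogether. Relative to [3], the simplification consists of deleting the compactness argument and the passage to the orbit. The central computation is theirs, and we claim no new mechanism. What remains uses each of the three facts in Proposition 2 once, and otherwise only elementary properties of expectation.

## 7. Conclusion

The main theorem of [1] follows, at full generality and with its best constant, from one triangle inequality averaged over the group. The proof does not require the worst asymmetry to be attained, and none of its three ingredients can be omitted.

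## References

[1] A. Soleymani, B. Tahmasebi, S. Jegelka and P. Jaillet. A robust kernel statistical test of invariance: Detecting subtle asymmetries. *AISTATS*, PMLR 258:4816–4824, 2025. Numbering and comments here refer to the preprint version.

[2] A unified framework for statistical testing of invariance. Abstract in the ICML 2026 online program, icml.cc/virtual/2026/80015.

[3] M. Herman and J. Pakianathan. On the distribution of distances in homogeneous compact metric spaces. arXiv:1407.5607, 2014.

[4] I. Newman and Y. Rabinovich. Hard metrics from Cayley graphs of abelian groups. *Theory of Computing*, 5:125–134, 2009.

[5] J. Wan. Integral of distance function on compact Riemannian manifolds. arXiv:1902.05317, 2019.

[6] T. Berndt and J. Stühmer. Approximate equivariance via projection-based regularisation. arXiv:2601.05028, 2026.

## A. Proofs for the Examples

The proof of Theorem 2 does not depend on this appendix. For $g\in\mathbb R/\mathbb Z$, let $|g|\in[0,\frac12]$ be its distance to $0$. Under Haar measure, $2|g|$ is uniform on $[0,1]$.

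### A.1. Proof of Proposition 1

*Proof.* The measure $\lambda$ has density $2$ on a half-circle. The symmetric difference of this half-circle and its rotation by $g$ has length $2|g|$, so $\mathrm{TV}(\lambda,g\lambda)=2|g|$. The measures $\beta$ and $g\beta$ coincide if $g\in\{0,\frac12\}$ and have disjoint supports otherwise. Since $\lambda-g\lambda$ is absolutely continuous and $\beta-g\beta$ is purely atomic, their total variations add:

$$
\Delta(g)=\mathrm{TV}(\mu_t,g\mu_t)=2(1-t)|g|+t\,\mathbf 1\big\{g\notin\{0,\tfrac12\}\big\}.
$$

Hence $\mathbb E_g[\Delta(g)]=(1-t)/2+t=(1+t)/2$. Also $\Delta\le1$, and $\Delta(g)\to1$ as $|g|$ approaches $\frac12$ from below, so the supremum is $1$.

Now let $0<t<1$. Then $\Delta(g)<1$ for $|g|<\frac12$, and $\Delta(\frac12)=1-t<1$. Thus the supremum is not attained. For $g\ne h$,

$$
\mathrm{TV}(g\mu_t,h\mu_t)=\Delta(h-g)\ge\min\{t,1-t\}>0 .
$$

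The orbit is therefore infinite and uniformly separated, so it is not compact. ∎

### A.2. Proof of Proposition 2

*Proof.* Take $\mu=\lambda$ in all three cases, so that $\mathrm{TV}(\mu,g\mu)=2|g|$.

(a) For $p>1$, the function $D=\mathrm{TV}^p$ is symmetric and shift-invariant, and vanishes only on equal measures. Here $\Delta(g)=(2|g|)^p$ has supremum $1$ and Haar mean $1/(p+1)$. Let $p\to\infty$.

(b) Let $\varphi(\nu)=1$ if $\nu$ is the rotation of $\lambda$ by $\frac12$, and $\varphi(\nu)=0$ otherwise. For $M>0$, put

$$
D(\nu,\nu')=\mathrm{TV}(\nu,\nu')+M|\varphi(\nu)-\varphi(\nu')|.
$$

This is a metric, being the sum of a metric and a pseudometric. Here $\Delta(g)=2|g|+M\,\mathbf 1\{g=\frac12\}$ has supremum $1+M$ and Haar mean $\frac12$. Let $M\to\infty$.

(c) Take $D=\mathrm{TV}$ and draw $g$ uniformly from $[-\eta,\eta]$, where $0<\eta<\frac12$. The supremum of $\Delta$ over $G$ is $1$, and its mean is $\eta$. Let $\eta\to0$. ∎

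## B. Proof of the Main Result

**Theorem 2** (restated). *For every shift-invariant metric or pseudometric $D$ and every $\mu\in\mathcal P(\mathcal X)$, the function $\Delta(g)=D(\mu,g\mu)$ satisfies*

$$
\mathbb E_g[\Delta(g)]\le\sup_{g\in G}\Delta(g)\le2\,\mathbb E_g[\Delta(g)].
$$

*Proof.* A mean is at most a supremum, which gives the first inequality. For all $h,g\in G$, the triangle inequality and shift-invariance give

$$
\Delta(h)\le D(\mu,hg\mu)+D(h\mu,hg\mu)=\Delta(hg)+\Delta(g).
\tag{2}
$$

Integrate over $g$. By left invariance, both terms on the right have mean $\mathbb E_g[\Delta(g)]$. Hence $\Delta(h)\le2\,\mathbb E_g[\Delta(g)]$ for every $h\in G$. ∎

*Remark B.1.* All integrands are nonnegative, so no integrability assumption is needed. If $\Delta$ is not measurable, the theorem holds for the outer expectation, defined as the infimum of $\mathbb E_g[u(g)]$ over measurable $u:G\to[0,\infty]$ with $u\ge\Delta$. Indeed, (2) gives $\Delta(h)\le u(hg)+u(g)$, and hence $\Delta(h)\le2\,\mathbb E_g[u(g)]$, for every such $u$. The constant function $u=\sup\Delta$ gives the other inequality.
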